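\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Gd}{\mathbb{G}_{div}}
\newcommand{\Vd}{\mathbb{V}_{div}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}

\title{\large\bfseries POINTWISE TRACKING FOR THE 2D CAHN--HILLIARD NAVIER--STOKES SYSTEM WITH POINT ACTUATORS AND MEASURE-VALUED CONTROLS}
\author{Claude}
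\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pointwise tracking for the two-dimensional Cahn--Hilliard Navier--Stokes system when the control, a mass source, is a measure in space and $L^{p_0}$ in time with $p_0>2$. Actuators and sensors may both be points, and they may coincide. For non-degenerate concentration-dependent mobility and viscosity and a regular potential of polynomial growth, we prove global well-posedness for data of any size, differentiability of the control to state operator, existence of optimal controls, and first order necessary conditions. The cost may contain point values of the phase variable and of the velocity, also at the terminal time (for the velocity, if its initial value is in $H^2$). This extends results of Dharmatti and Greeshma on bounded distributed controls. An example shows that terminal tracking breaks down for $p_0=2$. We then consider the logarithmic potential at temperature $\theta$, with constant mobility $m$, a separated initial state and a constraint on the total mass. Interior point sources whose rates are $H^1$ in time and smaller than $2\pi m\theta$ in modulus keep the solution away from the pure phases, and the control theory carries over. The constant is sharp: for every rate $\gamma\geq 2\pi m\theta$ we give an example that loses separation in finite time.
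\end{abstract}

{\small\noindent\textbf{Keywords:} Cahn--Hilliard Navier--Stokes system, pointwise tracking, measure-valued control, logarithmic potential, strict separation.

\noindent\textbf{Mathematics Subject Classification (2020):} 49J20, 49K20, 35Q35, 35R06.}

\setcounter{section}{1}
\section*{Introduction}

A fluid mixture is usually observed through a few probes and fed through a few nozzles. In a model, the probes become point evaluations of the state and the nozzles become Dirac sources. These two features work against each other, because point evaluations need a continuous state and Dirac sources make the state rough. This paper shows that they can be combined for the planar Cahn--Hilliard Navier--Stokes (CHNS) system, and identifies two thresholds that limit the combination.

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The phase variable $\varphi$, the chemical potential $\mu$, the velocity $\bu$ and the pressure $P$ satisfy
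\begin{align}
\varphi'+\bu\cdot\nabla\varphi&=\nabla\cdot(m(\varphi)\nabla\mu)+U,\qquad \mu=-\Delta\varphi+F'(\varphi) &&\text{in }Q,\label{s1}\\
\bu'-\nabla\cdot(2\nu(\varphi)D\bu)+(\bu\cdot\nabla)\bu+\nabla P&=\mu\nabla\varphi,\qquad \nabla\cdot\bu=0&&\text{in }Q,\label{s2}\\
\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu&=0,\qquad\bu=\mathbf 0&&\text{on }\Sigma,\label{s3}\\
\varphi(0)&=\varphi_0,\qquad \bu(0)=\bu_0&&\text{in }\Omega,\label{s4}
\end{align}
where $D\bu$ is the symmetric gradient. The control $U(t)$ is a finite signed measure on $\bar\Omega$. Any part of it that lies on $\partial\Omega$ acts as a prescribed mass flux. Given sensors $x_1,\dots,x_k\in\bar\Omega$ and weights $\alpha_1,\alpha_2\ge0$, put
\begin{align}
\mathcal I_1(\varphi,\bu)&=\frac12\sum_{i=1}^k\int_0^T\Big[|\varphi(x_i,t)-\Phi^i(t)|^2+\alpha_1|\bu(x_i,t)-\bu^i(t)|^2\Big]dt\nonumber\\
&\qquad+\frac12\int_Q|\bu-\bu_d|^2+\frac12\int_\Omega|\bu(T)-\bu_T|^2,\label{I1}\\
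\mathcal I_2(\varphi,\bu)&=\mathcal I_1(\varphi,\bu)+\frac12\sum_{i=1}^k\Big[|\varphi(x_i,T)-\Phi^i(T)|^2+\alpha_2|\bu(x_i,T)-\bu^i(T)|^2\Big].\label{I2}
\end{align}
The targets $\Phi^i,\bu^i$ are continuous on $[0,T]$, and $\bu_d,\bu_T$ are square integrable. Our two problems are to minimise $\mathcal J_1=\mathcal I_1+\Psi(U)$ and $\mathcal J_2=\mathcal I_2+\Psi(U)$, where $\Psi$ is a convex control cost that also encodes the constraints.

The closest earlier work is that of Dharmatti and Greeshma \cite{DG}, who introduced these problems with $\alpha_1=\alpha_2=0$ and bounded distributed controls in $L^2(0,T;H^1\cap L^\infty)$. Building on the strong solutions of Lam and Wu \cite{LW}, they study optimal controls and derive first order conditions through an adjoint state defined by transposition. They assume $\varphi_0\in H^3$ and, for $\mathcal J_2$, $m\in C^3$ and $F\in C^5$. Their later paper \cite{DG2} treats controllability of the Cahn--Hilliard system at finitely many points, including by point controls. For pointwise tracking in semilinear stationary problems, see \cite{AFO,OS}.

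Measure-valued controls were studied for the heat equation in \cite{CCK} and for the planar Navier--Stokes equations in \cite{CK}. Peralta \cite{Per} obtained first and second order conditions for such controls in the Cahn--Hilliard--Oberbeck--Boussinesq system. His phase equation has a viscous regularisation, a constant mobility and a polynomial potential. For the planar Cahn--Hilliard equation with variable mobility and no source, see \cite{CGGG}. We know of no earlier well-posedness result for \eqref{s1}--\eqref{s4} with a variable mobility and a Dirac source.

Our main results are Theorems \ref{th:state}, \ref{th:exist}, \ref{th:char} and \ref{th:terminal}. They give existence of optimal controls and first order conditions for controls that are measures in space and $L^{p_0}$ in time, for any $p_0>2$. They allow pointwise tracking of the velocity, and they need only $\varphi_0\in H^{1+\kappa}$ for some $\kappa>0$, $m\in C^1$, $\nu\in C^2$ and $F\in C^3$, with the bounds listed in Section 2. The adjoint phase variable is continuous in space for almost every time, so it can be evaluated at an actuator. Proposition \ref{pr:sharp} shows that $p_0=2$ is not admissible for $\mathcal J_2$.

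The main obstacle is the global a priori estimate. A Dirac mass does not belong to $(H^1)'$, so the dissipation does not control the term $\langle U,\mu\rangle$ in the energy balance. We split $U$ at a length scale $\epsilon$. The coarse part has size $\sqrt{\log(1/\epsilon)}$ in $(H^1)'$. The fine part is put into a linear equation with the unknown coefficient $m(\varphi)$, and a Meyers-type estimate bounds the solution by a positive power of $\epsilon$, whatever $\varphi$ is. That power absorbs every polynomial in the logarithm. The perturbation argument for rough coefficients is due to Meyers and Gr\"oger \cite{Mey,Gro}, and the splitting is in the spirit of Bourgain's high--low method \cite{Bou}. A linear solution that carries the measure is also subtracted in \cite{CK}.

For the logarithmic potential
\begin{equation}\label{Flog}
F_{\log}(c)=\frac\theta2\big[(1+c)\log(1+c)+(1-c)\log(1-c)\big]+\frac{\theta_c}2(1-c^2),\qquad \theta>0,\ \theta_c\ge0,
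\end{equation}
one has to keep $\varphi$ away from $\pm1$. Colli, Gilardi, Rocca and Sprekels \cite{CGRS} did this for the planar Cahn--Hilliard--Oono equation with sources in $H^1(0,T;L^2)\cap L^\infty(Q)$, by proving that $\mu$ is bounded. At a point source $\mu$ is unbounded. For constant mobility and interior sources that are $H^1$ in time, under a mass constraint, we show in Theorem \ref{th:sep} that separation nevertheless persists at rates below $2\pi m\theta$. We also show that it can fail at this rate and at every larger one.

Section 2 contains the notation and the well-posedness theory. Sections 3 and 4 treat $\mathcal J_1$ and $\mathcal J_2$, and Section 5 treats the logarithmic potential. Two linear lemmas are proved in the Appendix.

\section{Notations and Preliminary results}

We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the norm of $L^n(\Omega)$ is $\|\cdot\|_n$, and $f_\Omega=\langle f,1\rangle/|\Omega|$. The spaces $\Gd$ and $\Vd$ are the closures of the solenoidal test fields in $\mathbf L^2$ and $\mathbf H^1$. We denote the Leray projection by $\mathbb P$ and put $\mathbb D=\mathbf H^2\cap\Vd$ and $W^{3,q}_N=\{z\in W^{3,q}(\Omega):\partial_{\mathbf n}z=0\}$.

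Let $\M=C(\bar\Omega)'$ and fix $2<p_0<\infty$. The control space is
\[
\mathcal U=L^{p_0}_w(0,T;\M)=\big(L^{p_0'}(0,T;C(\bar\Omega))\big)',
\]
which consists of the weak-$*$ measurable maps $U$ with $\|U(\cdot)\|_\M\in L^{p_0}(0,T)$. In Sections 2--4 we assume the following.
\begin{enumerate}
\item[\textbf{[A1]}] $m\in C^1(\mathbb R)$ and $\nu\in C^2(\mathbb R)$, with $0<m_0\le m\le m_1$ and $\nu\ge\nu_0>0$ on $\mathbb R$.
\item[\textbf{[A2]}] $F\in C^3(\mathbb R)$ is non-negative, $|F'|\le C(1+F)$, and $|F'(c)|+|F''(c)|+|F'''(c)|\le C(1+|c|^r)$ for some $r\ge1$.
\item[\textbf{[A3]}] $\varphi_0\in H^{1+\kappa}(\Omega)$ for some $\kappa>0$, and $\bu_0\in\Vd$. If $\alpha_2>0$, then also $\bu_0\in\mathbb D$.
\end{enumerate}

For a vector field $\mathbf g$ and scalar coefficients $a,b$, define
\[
\langle\dv\mathbf g,\chi\rangle=-\int_\Omega\mathbf g\cdot\nabla\chi,\qquad B_az=\dv(a\nabla\Delta z),\qquad S_b\bw=-\mathbb P\,\nabla\cdot(2bD\bw).
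\]
The test function $\chi$ need not vanish on $\partial\Omega$, so $\dv$ includes the no-flux condition. For $1<p,q<\infty$ let
\[
\X_{p,q}=L^p(0,T;W^{3,q}_N)\cap W^{1,p}\big(0,T;(W^{1,q'})'\big),
\]
and let $\operatorname{tr}\X_{p,q}$ be the space of its initial values. In particular $\operatorname{tr}\X_{2,2}=V$.

\begin{lemma}[Measurable mobility]\label{le:meyers}
There is $\epsilon_0\in(0,\frac12)$, depending only on $\Omega,T,m_0,m_1$, with the following property. Let $|p-2|,|q-2|\le\epsilon_0$ and let $a:Q\to[m_0,m_1]$ be measurable. For $f\in L^p(0,T;(W^{1,q'})')$ and $z_0\in\operatorname{tr}\X_{p,q}$, the problem $z'+B_az=f$, $z(0)=z_0$ has exactly one solution in $\X_{p,q}$. The solution operator is bounded independently of $a$.
\end{lemma}

The proof is in the Appendix. We now fix exponents such that
\begin{equation}\label{expo}
2<s<p\le\min\{p_0,2+\epsilon_0\},\qquad 3-\frac4p<1+\kappa,\qquad q=s',\qquad \frac1\ell=\frac12-\frac1s=\frac1q-\frac12.
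\end{equation}
Then $2-\epsilon_0<q<2$. We take $\sigma=p$ if $\alpha_2>0$ and $\sigma=2$ otherwise, and set
\[
W=W^{1,s}(\Omega),\qquad \X=\X_{p,q},\qquad \Y=L^\sigma(0,T;\mathbb D)\cap W^{1,\sigma}(0,T;\Gd).
\]
The space $W$ is an algebra that embeds densely in $C(\bar\Omega)$. Hence $\mathcal U\hookrightarrow L^p(0,T;W')$, and weak-$*$ convergence in $\mathcal U$ implies weak convergence in $L^p(0,T;W')$.

Since $1<3-4/p<1+1/q$, the trace space of $\X$ is the Besov space $B^{3-4/p}_{q,p}(\Omega)$, with no boundary condition \cite[Sections 1.8 and 4.3.3]{Tri}. It contains $H^{1+\kappa}$. It embeds compactly in $W$, because the condition $3-\frac4p-\frac2q>1-\frac2s$ is equivalent to $s<p$. The trace space of $\Y$ is $\Vd$ if $\sigma=2$. If $\sigma=p$, it contains $\mathbb D$ and lies in $\Vd\cap\mathbf B^{2-2/p}_{2,p}$, where $2-2/p>1$. Thus $\Y\hookrightarrow C([0,T];\Vd)$, and the Aubin--Lions--Simon lemma \cite{Sim} gives the compact embeddings
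\begin{equation}\label{emb}
\X\Subset C([0,T];W),\qquad \Y\Subset L^2(0,T;\mathbf C(\bar\Omega))\cap C([0,T];\mathbf L^4),\qquad \Y\Subset \mathbf C(\bar Q)\ \text{ if }\sigma=p .
\end{equation}
H\"older's inequality and the embeddings of $W^{1,q}$ and $V$ in $L^\ell$ give
\begin{equation}\label{prod}
\begin{gathered}
\|B_az\|_{W'}\le C\|a\|_\infty\|z\|_{W^{3,q}},\qquad \|\Delta z\,\nabla\chi\|\le C\|z\|_{W^{3,q}}\|\chi\|_W,\\
\|S_b\bw\|\le C\|b\|_W\|\bw\|_{H^2},\qquad \|(\bu\cdot\nabla)\bw\|+\|(\bw\cdot\nabla)\bu\|\le C\|\bu\|_{H^2}\|\nabla\bw\|\quad(\bw\in\Vd).
\end{gathered}
\end{equation}

\begin{lemma}[Variable viscosity]\label{le:stokes}
Let $\sigma\in\{2,p\}$ and $b\in C([0,T];W)$ with $b\ge\nu_0$. For $\mathbf f\in L^\sigma(0,T;\Gd)$ and $\bw_0\in\operatorname{tr}\Y$, the problem $\bw'+S_b\bw=\mathbf f$, $\bw(0)=\bw_0$ has exactly one solution in $\Y$. The solution operator is bounded uniformly for $b$ in compact sets.
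\end{lemma}

This lemma is also proved in the Appendix. Extending right-hand sides by zero shows that the bounds of both lemmas hold on every interval $[0,t]$ with constants independent of $t\le T$. The same is true of the resulting bounds for $\|z(t)\|_W$ and $\|\nabla\bw(t)\|$.

We have $\mathbb P(\mu\nabla\varphi)=-\mathbb P(\Delta\varphi\nabla\varphi)$. We therefore define
\begin{align*}
\mathcal G_1(\varphi,\bu)&=\varphi'+B_{m(\varphi)}\varphi+\dv\big(\varphi\bu-(mF'')(\varphi)\nabla\varphi\big),\\
\mathcal G_2(\varphi,\bu)&=\bu'+S_{\nu(\varphi)}\bu+\mathbb P\big((\bu\cdot\nabla)\bu+\Delta\varphi\nabla\varphi\big),
\end{align*}
and regard $\mathcal G=(\mathcal G_1,\mathcal G_2,\varphi(0),\bu(0))$ as a map from $\X\times\Y$ to
\[
\mathcal Z=L^p(0,T;W')\times L^\sigma(0,T;\Gd)\times\operatorname{tr}\X\times\operatorname{tr}\Y .
\]

\begin{definition}
A \emph{solution} of \eqref{s1}--\eqref{s4} is a pair $(\varphi,\bu)\in\X\times\Y$ with $\mathcal G(\varphi,\bu)=(U,\mathbf 0,\varphi_0,\bu_0)$.
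\end{definition}

The linearisation of $(\mathcal G_1,\mathcal G_2)$ at $(\bar\varphi,\bar\bu)$ is
\begin{equation}\label{lin}
\mathcal L_1(\psi,\bw)=\psi'+B_{m(\bar\varphi)}\psi+R_1,\qquad \mathcal L_2(\psi,\bw)=\bw'+S_{\nu(\bar\varphi)}\bw+R_2,
\end{equation}
where
\begin{align*}
R_1&=B_{m'(\bar\varphi)\psi}\bar\varphi+\dv\big(\psi\bar\bu+\bar\varphi\bw-\nabla[(mF'')(\bar\varphi)\psi]\big),\\
R_2&=S_{\nu'(\bar\varphi)\psi}\bar\bu+\mathbb P\big((\bar\bu\cdot\nabla)\bw+(\bw\cdot\nabla)\bar\bu+\Delta\bar\varphi\nabla\psi+\Delta\psi\nabla\bar\varphi\big).
\end{align*}

\begin{lemma}\label{le:diffeo}
The map $\mathcal G$ is weakly sequentially continuous. It is a $C^1$ diffeomorphism of $\X\times\Y$ onto an open subset of $\mathcal Z$.
\end{lemma}

\begin{proof}
Composition with $m$ or $mF''$ is a $C^1$ map on $C(\bar Q)$. Composition with $\nu$ is a $C^1$ map on $C([0,T];W)$, since $\nabla\nu(\varphi)=\nu'(\varphi)\nabla\varphi$ and $\nu'\in C^1$. By \eqref{emb} and \eqref{prod}, $\mathcal G$ is built from these maps and bounded linear and bilinear ones. Hence it is $C^1$, with derivative given by \eqref{lin}.

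If $(\varphi_n,\bu_n)$ converges weakly in $\X\times\Y$, it converges strongly in $C([0,T];W\times\mathbf L^4)$. Each nonlinear term is then the product of a strongly and a weakly convergent factor. This gives the weak continuity.

Put $\omega(t)=\|\psi(t)\|_W+\|\nabla\bw(t)\|$. By \eqref{prod},
\begin{equation}\label{low}
\|R_1\|_{W'}\le c_1\omega,\qquad \|R_2\|\le c_2\omega+C\|\psi\|_{W^{3,q}},
\end{equation}
with $c_1=C(1+\|\bar\varphi\|_{W^{3,q}})\in L^p(0,T)$ and $c_2=c_1+C\|\bar\bu\|_{H^2}\in L^\sigma(0,T)$. Let $d$ be the norm of $\mathcal G'(\bar\varphi,\bar\bu)(\psi,\bw)$ in $\mathcal Z$. Apply Lemma \ref{le:meyers} to $\psi$, and then Lemma \ref{le:stokes} to $\bw$. Since $\sigma\le p$, the first estimate controls the last term of \eqref{low}, and we obtain
\[
\omega(t)+\|\psi\|_{\X(0,t)}+\|\bw\|_{\Y(0,t)}\le C\big(d+\|c_1\omega\|_{L^p(0,t)}+\|c_2\omega\|_{L^\sigma(0,t)}\big).
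\]
H\"older's inequality for the finite measure $c_2^\sigma dt$ gives $\omega(t)^p\le Cd^p+C\int_0^t(c_1^p+c_2^\sigma)\omega^p$. By Gronwall's lemma, $\|\psi\|_\X+\|\bw\|_\Y\le Cd$.

The same bound holds when $R_1,R_2$ are multiplied by $\tau\in[0,1]$. At $\tau=0$ the operator is invertible by the two lemmas. By the method of continuity, $\mathcal G'(\bar\varphi,\bar\bu)$ is an isomorphism.

Finally, let $\mathcal G(\varphi_1,\bu_1)=\mathcal G(\varphi_2,\bu_2)$. The difference solves a homogeneous system of the form \eqref{lin} with leading coefficients $m(\varphi_1)$ and $\nu(\varphi_1)$. Its remainders satisfy bounds of the form \eqref{low}, because the composition maps above are Lipschitz on bounded sets. Hence the difference vanishes. This argument applies on any interval $[0,t]$. The inverse function theorem completes the proof.
\end{proof}

It remains to show that the range of $\mathcal G$ contains all measure data.

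\begin{lemma}[Splitting of a measure]\label{le:split}
Let $0<\epsilon\le e^{-2}$, $L=\log(1/\epsilon)$ and $\alpha=1-2/s$. There is a linear decomposition $U=U^\flat+U^\sharp$ of $U\in\M$ such that $U^\sharp_\Omega=0$ and
\[
|\langle U^\flat,\chi\rangle|\le\|U\|_\M\big(C\sqrt L\,\|\nabla\chi\|+|\chi_\Omega|\big)\quad(\chi\in V),\qquad \|U^\sharp\|_{W'}\le C\epsilon^\alpha\|U\|_\M,
\]
with $C$ independent of $\epsilon$.
\end{lemma}

\begin{proof}
Let $A_\epsilon\chi(x)$ be the average of $\chi$ over $\{y\in\Omega:|y-x|<\epsilon\}$, a set of area at least $c\epsilon^2$. Put $\langle U^\flat,\chi\rangle=\langle U,A_\epsilon\chi\rangle$ and note that $A_\epsilon1=1$. We use H\"older's inequality and the planar Sobolev inequality $\|\chi-\chi_\Omega\|_n\le C\sqrt n\,\|\nabla\chi\|$, $n\ge2$, with $n=L$. They give
\[
\|A_\epsilon(\chi-\chi_\Omega)\|_\infty\le C\epsilon^{-2/L}\sqrt L\,\|\nabla\chi\|=Ce^2\sqrt L\,\|\nabla\chi\|.
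\]
Morrey's inequality gives $\|\chi-A_\epsilon\chi\|_\infty\le C\epsilon^\alpha\|\chi\|_W$.
\end{proof}

\begin{prop}[A priori estimate]\label{pr:apriori}
For every $R>0$ there is $C_R$ such that each solution with $\|U\|_{\mathcal U}+\|\varphi_0\|_{\operatorname{tr}\X}+\|\bu_0\|_{\operatorname{tr}\Y}\le R$ satisfies $\|\varphi\|_\X+\|\bu\|_\Y\le C_R$.
\end{prop}

\begin{proof}
Constants may depend on $R$. In Steps 1 and 2 they do not depend on $\epsilon$.

\emph{Step 1: removal of the fine part.} Split $U(t)$ by Lemma \ref{le:split} and put $a=m(\varphi)$. Let $z\in\X$ solve $z'+B_az=U^\sharp$, $z(0)=0$. Then $z_\Omega=0$, and Lemma \ref{le:meyers} gives
\begin{equation}\label{zsmall}
\|z\|_\X+\sup_t\|z(t)\|_W\le C\epsilon^\alpha .
\end{equation}
The function $v=\varphi-z$ satisfies $v(0)=\varphi_0\in V$ and
\begin{equation}\label{veq}
v'+B_av=U^\flat+\dv\big(a\nabla F'(\varphi)-\varphi\bu\big)\in L^2(0,T;V').
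\end{equation}
By Lemma \ref{le:meyers} this linear problem has a solution in $\X_{2,2}$. That solution and $v$ both lie in $\X_{2,q}$, where uniqueness holds. Hence $v\in\X_{2,2}\cap C(\bar Q)$.

\emph{Step 2: the energy of $v$.} Put
\[
\zeta=-\Delta v+F'(v),\qquad\rho=F'(\varphi)-F'(v),\qquad \E=1+\frac12\|\nabla v\|^2+\int_\Omega F(v)+\frac12\|\bu\|^2,
\]
so that $\mu=\zeta+\rho-\Delta z$. By Step 1, $\zeta\in L^2(0,T;V)$ and $\E$ is absolutely continuous. We test \eqref{veq} with $\zeta$ and \eqref{s2} with $\bu$, and add. The terms $(\zeta,\bu\cdot\nabla\varphi)$ cancel, and
\begin{equation}\label{en}
\E'+m_0\|\nabla\zeta\|^2+\nu_0\|\nabla\bu\|^2\le\langle U^\flat,\zeta\rangle+m_1\|\nabla\rho\|\|\nabla\zeta\|-\int_\Omega\varphi\,\bu\cdot\nabla(\rho-\Delta z).
\end{equation}
The mean $v_\Omega=(\varphi_0)_\Omega+\int_0^tU_\Omega$ is bounded, so $\|v\|_V^2+\|\varphi\|_V^2\le C\E$. By [A2], $|\zeta_\Omega|=|F'(v)_\Omega|\le C\E$. Therefore
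\[
\langle U^\flat,\zeta\rangle\le\frac{m_0}4\|\nabla\zeta\|^2+CL\|U\|_\M^2+C\|U\|_\M\E .
\]
The last term of \eqref{en} is at most
\[
\|\varphi\|_{2s}\|\bu\|_{2s}\|\nabla(\rho-\Delta z)\|_q\le\frac{\nu_0}2\|\nabla\bu\|^2+C\E\big(\|\nabla\rho\|^2+\|z\|_{W^{3,q}}^2\big).
\]
Next, $\nabla\rho=F''(\varphi)\nabla z+(F''(\varphi)-F''(v))\nabla v$. Since $z$ is bounded, [A2] gives
\[
|\nabla\rho|\le C(1+|v|^r)\big(|\nabla z|+|z||\nabla v|\big).
\]
We have $\|1+|v|^r\|_\ell\le C\E^{r/2}$. As $\Delta v$ has zero mean, we also have
\[
\|\nabla v\|_s\le C\|\Delta v\|\le C\big(\|\nabla\zeta\|+\|F'(v)\|\big)\le C\big(\|\nabla\zeta\|+\E^{r/2}\big).
\]
With \eqref{zsmall} this gives $\|\nabla\rho\|\le C\epsilon^\alpha\E^r(1+\|\nabla\zeta\|)$. Inserting these bounds in \eqref{en}, we find
\begin{align*}
\E'+\frac{m_0}2\|\nabla\zeta\|^2+\frac{\nu_0}2\|\nabla\bu\|^2&\le CL\|U\|_\M^2+C\big(\|U\|_\M+\|z\|^2_{W^{3,q}}\big)\E\\
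&\quad+C_1\epsilon^{2\alpha}\E^{2r+1}\big(1+\|\nabla\zeta\|^2\big).
\end{align*}
The coefficient of $\E$ in the first line is bounded in $L^1(0,T)$ independently of $\epsilon$. Suppose that
\begin{equation}\label{boot}
C_1\epsilon^{2\alpha}\E^{2r+1}\le m_0/2\quad\text{on }[0,t].
\end{equation}
Then Gronwall's lemma gives $\E(t)+\int_0^t\|\nabla\bu\|^2\le C_2L$, where $C_2\ge\E(0)$ depends neither on $\epsilon$ nor on $t$. We now fix $\epsilon=\epsilon(R)$ so small that
\[
C_1\epsilon^{2\alpha}\big(C_2\log(1/\epsilon)\big)^{2r+1}<m_0/2 .
\]
The inequality in \eqref{boot} is then strict at time $0$, and it is strict at $t$ whenever it holds on $[0,t]$. By continuity of $\E$ it holds on $[0,T]$. Consequently
\begin{equation}\label{enb}
\sup_t\big(\|\varphi\|_V+\|\bu\|\big)+\int_0^T\|\nabla\bu\|^2\le C .
\end{equation}

\emph{Step 3: the phase variable.} By \eqref{enb} and $1/q=1/2+1/\ell$,
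\[
\|\varphi\bu-aF''(\varphi)\nabla\varphi\|_q\le\|\varphi\|_\ell\|\bu\|+m_1\|F''(\varphi)\|_\ell\|\nabla\varphi\|\le C .
\]
So $\varphi'+B_a\varphi$ is bounded in $L^p(0,T;W')$, and Lemma \ref{le:meyers} gives $\|\varphi\|_\X\le C$.

\emph{Step 4: the velocity.} By Step 3 and \eqref{emb}, $\nu(\varphi)$ lies in a compact subset of $C([0,T];W)$ that depends only on $R$. By \eqref{prod}, $\Delta\varphi\nabla\varphi$ is bounded in $L^p(0,T;\mathbf L^2)$. Agmon's inequality and \eqref{enb} give $\|(\bu\cdot\nabla)\bu\|^2\le C\|\bu\|_{H^2}\|\nabla\bu\|^2$. Lemma \ref{le:stokes} with exponent $2$ and Young's inequality now yield
\[
\|\nabla\bu(t)\|^2+\int_0^t\|\bu\|_{H^2}^2\le C+C\int_0^t\|\nabla\bu\|^4 .
\]
By \eqref{enb} and Gronwall's lemma, $\sup_t\|\nabla\bu\|\le C$. Thus $\|(\bu\cdot\nabla)\bu\|\le C\|\bu\|_{H^2}^{1/2}$. Lemma \ref{le:stokes} with exponent $\sigma$ gives $\|\bu\|_\Y\le C+C\|\bu\|_\Y^{1/2}$, and the claim follows.
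\end{proof}

\begin{theorem}[Global well-posedness]\label{th:state}
Assume \emph{[A1]--[A3]}. For every $U\in\mathcal U$, the system \eqref{s1}--\eqref{s4} has exactly one solution $\mathcal S(U)=(\varphi,\bu)\in\X\times\Y$. If $U_n\overset{*}{\rightharpoonup}U$ in $\mathcal U$, then $\mathcal S(U_n)\rightharpoonup\mathcal S(U)$ in $\X\times\Y$.
\end{theorem}

\begin{proof}
Consider the set of $\tau\in[0,1]$ for which $\tau(U,\mathbf 0,\varphi_0,\bu_0)$ is in the range of $\mathcal G$. It contains $0$, because $\mathcal G(0,\mathbf 0)=0$. It is open by Lemma \ref{le:diffeo}. It is closed by Proposition \ref{pr:apriori}, the reflexivity of $\X\times\Y$ and the weak continuity of $\mathcal G$. Hence it contains $1$. Uniqueness is the injectivity of $\mathcal G$.

If $U_n\overset{*}{\rightharpoonup}U$, the sequence $\mathcal S(U_n)$ is bounded by Proposition \ref{pr:apriori}. Each weak limit of a subsequence solves the system with source $U$, and so equals $\mathcal S(U)$.
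\end{proof}

\begin{remark}\label{re:radial}
Let $\Omega$ be the unit disc, let $\bu_0=\mathbf 0$, and let $\varphi_0$ and $U$ be invariant under rotations and reflections. By uniqueness, $\bu(Ox,t)=O\bu(x,t)$ for every orthogonal matrix $O$. So $\bu$ points in the radial direction and its radial component depends only on $|x|$ and $t$. Its flux through each circle is zero, and hence $\bu=\mathbf 0$.
\end{remark}

\section{Pointwise Tracking Optimal Control}

Our first problem is
\[
\min_{U\in\mathcal U}\ \mathcal J_1(U),\qquad \mathcal J_1(U)=\mathcal I_1(\mathcal S(U))+\Psi(U).\tag*{\textbf{[OCPI]}}
\]
The point values in \eqref{I1} are defined by \eqref{emb}. On the control cost we assume:
\begin{enumerate}
\item[\textbf{[A4]}] $\Psi:\mathcal U\to[0,\infty]$ is convex, is not identically $\infty$, and has weak-$*$ compact sublevel sets.
\end{enumerate}
The admissible controls are those with $\Psi(U)<\infty$. We have two examples in mind.

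\smallskip
\noindent\textbf{(a) Prescribed actuators.} Let $\lambda$ be a finite positive Borel measure on $\bar\Omega$, and let $U_1\le U_2$ be bounded Borel functions on $\bar Q$. Put
\[
\Psi(U)=\frac12\int_0^T\!\!\int_{\bar\Omega}g^2\,d\lambda\,dt\quad\text{if }U=g\lambda\text{ with }U_1\le g\le U_2,
\]
and $\Psi(U)=\infty$ otherwise. Then [A4] follows from weak-$*$ compactness in $L^\infty(\lambda\otimes dt)$. Lebesgue measure gives distributed control. The choice $\lambda=\sum_j\delta_{y_j}$ gives point actuators, and $y_j=x_i$ is allowed. Arc length gives control along a curve or through the boundary.

\smallskip
\noindent\textbf{(b) Free actuators.} Put $\Psi(U)=\frac1{p_0}\int_0^T\|U(t)\|_\M^{p_0}dt$. Here the position of the sources is optimised as well.

\begin{remark}
The admissible set of \cite{DG} is that of (a) with Lebesgue measure, intersected with $L^2(0,T;V)$. We omit this intersection because the cost does not bound minimising sequences in $L^2(0,T;V)$. If such a bound is added as a constraint, [A4] still holds. Our necessary conditions use only the convexity of $\Psi$, so they also apply to the set of \cite{DG} as it stands. We ask for $\nu\in C^2$; the hypotheses of \cite{DG} list $C^1$, but the differentiability proof there also uses $\nu''$.
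\end{remark}

\subsection{Existence of an optimal control}

\begin{theorem}\label{th:exist}
Under \emph{[A1]--[A4]}, problem \emph{\textbf{[OCPI]}} has a solution.
\end{theorem}

\begin{proof}
A minimising sequence lies in a sublevel set of $\Psi$. Since $\mathcal U$ is the dual of a separable space, a subsequence satisfies $U_n\overset{*}{\rightharpoonup}\bar U$, and $\Psi(\bar U)\le\liminf\Psi(U_n)$. By Theorem \ref{th:state}, the states converge strongly in the spaces on the right of \eqref{emb}. Hence $\mathcal I_1(\mathcal S(U_n))\to\mathcal I_1(\mathcal S(\bar U))$, and $\bar U$ is optimal.
\end{proof}

\subsection{Differentiability of the control to state operator}

\begin{theorem}\label{th:diff}
Under \emph{[A1]--[A3]}, the map $\mathcal S:\mathcal U\to\X\times\Y$ is continuously Fr\'echet differentiable. If $(\bar\varphi,\bar\bu)=\mathcal S(\bar U)$, then $\mathcal S'(\bar U)h=(\psi_h,\bw_h)$ is the unique solution in $\X\times\Y$ of
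\begin{equation}\label{linsys}
\mathcal L_1(\psi,\bw)=h,\qquad\mathcal L_2(\psi,\bw)=\mathbf 0,\qquad\psi(0)=0,\quad\bw(0)=\mathbf 0 .
\end{equation}
\end{theorem}

\begin{proof}
We have $\mathcal S(U)=\mathcal G^{-1}(U,\mathbf 0,\varphi_0,\bu_0)$, so Lemma \ref{le:diffeo} applies.
\end{proof}

\subsection{First order necessary optimality condition}

By \eqref{emb}, $\mathcal I_1$ is a continuous quadratic functional on $\X\times\Y$. Its derivative is
\begin{align*}
\mathcal I_1'(\bar\varphi,\bar\bu)(\psi,\bw)&=\sum_{i=1}^k\int_0^T\Big[(\bar\varphi(x_i,t)-\Phi^i)\psi(x_i,t)+\alpha_1(\bar\bu(x_i,t)-\bu^i)\cdot\bw(x_i,t)\Big]dt\\
&\quad+\int_Q(\bar\bu-\bu_d)\cdot\bw+(\bar\bu(T)-\bu_T,\bw(T)).
\end{align*}
A \emph{local minimiser} is an admissible control that minimises the cost in a ball of $\mathcal U$ around it.

\begin{theorem}\label{th:foc}
Assume \emph{[A1]--[A4]}, and let $\bar U$ be a local minimiser of $\mathcal J_1$ with state $(\bar\varphi,\bar\bu)$. Then
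\[
\mathcal I_1'(\bar\varphi,\bar\bu)(\psi_{U-\bar U},\bw_{U-\bar U})+\Psi(U)-\Psi(\bar U)\ge0\qquad\text{for all }U\in\mathcal U .
\]
\end{theorem}

\begin{proof}
Put $U_\tau=\bar U+\tau(U-\bar U)$. For small $\tau>0$, minimality and convexity give
\[
0\le\mathcal I_1(\mathcal S(U_\tau))-\mathcal I_1(\mathcal S(\bar U))+\tau\big(\Psi(U)-\Psi(\bar U)\big).
\]
Divide by $\tau$, let $\tau\to0$ and use Theorem \ref{th:diff}.
\end{proof}

\subsection{Characterisation of an optimal control}
\subsubsection{The Adjoint system}

With $m,\nu,F$ and their derivatives evaluated at $\bar\varphi$, the formal adjoint equations are
\begin{align*}
-\xi'+\Delta\nabla\cdot(m\nabla\xi)-mF''\Delta\xi-(\bar\bu+m'\nabla\Delta\bar\varphi)\cdot\nabla\xi\qquad&\\
{}+2\nu'D\bar\bu:D\bv-\nabla\cdot(\bv\Delta\bar\varphi)+\Delta(\bv\cdot\nabla\bar\varphi)&=\sum_i(\bar\varphi(x_i,t)-\Phi^i)\delta_{x_i},\\
-\bv'-\nabla\cdot(2\nu D\bv)-(\bar\bu\cdot\nabla)\bv+(\nabla\bar\bu)^T\bv+\xi\nabla\bar\varphi+\nabla P^*&=\bar\bu-\bu_d+\alpha_1\sum_i(\bar\bu(x_i,t)-\bu^i)\delta_{x_i}.
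\end{align*}
We give them a meaning by transposition, as in \cite{DG}. The definition includes the boundary and terminal conditions. It tests both equations, so it determines both adjoint variables.

\begin{definition}\label{de:adj}
An \emph{adjoint state} is a pair $(\xi,\bv)\in L^{p'}(0,T;W)\times L^{\sigma'}(0,T;\Gd)$ such that
\begin{equation}\label{adj}
\int_0^T\Big[\langle\mathcal L_1(\psi,\bw),\xi\rangle+(\mathcal L_2(\psi,\bw),\bv)\Big]dt=\mathcal I_1'(\bar\varphi,\bar\bu)(\psi,\bw)
\end{equation}
for all $(\psi,\bw)\in\X\times\Y$ that vanish at $t=0$.
\end{definition}

\begin{theorem}\label{th:adj}
Under \emph{[A1]--[A3]}, each state $(\bar\varphi,\bar\bu)$ has exactly one adjoint state. Moreover, $\xi\in L^{p'}(0,T;C^{0,1-2/s}(\bar\Omega))\cap L^2(Q)$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:diffeo}, $(\mathcal L_1,\mathcal L_2)$ is an isomorphism from the space of test pairs onto $L^p(0,T;W')\times L^\sigma(0,T;\Gd)$. Its transpose is then an isomorphism too, which gives existence and uniqueness. The H\"older continuity follows from Morrey's inequality.

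For the $L^2$ bound, take $h\in C_c^\infty(Q)$ and let $z\in\X$ be the smooth solution of $z'+B_1z=h$, $z(0)=0$. Expansion in Neumann eigenfunctions bounds $z$ in $L^2(0,T;H^4)\cap L^\infty(0,T;H^2)$ by $C\|h\|_{L^2(Q)}$. Hence the same bound holds in $L^4(0,T;H^3)\cap C([0,T];W)$. Since $p<4$, \eqref{prod} and \eqref{low} give
\[
\|\mathcal L_1(z,\mathbf 0)-h\|_{L^p(0,T;W')}+\|\mathcal L_2(z,\mathbf 0)\|_{L^\sigma(0,T;\Gd)}+\|z\|_{C(\bar Q)}\le C\|h\|_{L^2(Q)}.
\]
Testing \eqref{adj} with $(z,\mathbf 0)$, we find $|\int_Qh\xi|\le C\|h\|_{L^2(Q)}$.
\end{proof}

\begin{theorem}\label{th:char}
Assume \emph{[A1]--[A4]}, and let $\bar U$ be a local minimiser of $\mathcal J_1$ with adjoint state $(\xi,\bv)$. Then
\begin{equation}\label{vi}
\int_0^T\langle U-\bar U,\xi\rangle\,dt+\Psi(U)-\Psi(\bar U)\ge0\qquad\text{for all }U\in\mathcal U.
\end{equation}
In example \emph{(a)}, $\bar U=\bar g\lambda$ with
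\begin{equation}\label{proj}
\bar g=\max\{U_1,\min\{U_2,-\xi\}\}\qquad\lambda\otimes dt\text{-almost everywhere}.
\end{equation}
In example \emph{(b)}, for almost every $t$,
\begin{equation}\label{sparse}
\|\bar U(t)\|_\M^{p_0-1}=\|\xi(t)\|_\infty,\qquad\operatorname{supp}\bar U^\pm(t)\subset\{x\in\bar\Omega:\xi(x,t)=\mp\|\xi(t)\|_\infty\}.
\end{equation}
\end{theorem}

\begin{proof}
Insert the solution of \eqref{linsys} with $h=U-\bar U$ in \eqref{adj}. Theorem \ref{th:foc} then becomes \eqref{vi}, which says that $\bar U$ minimises $\int_0^T\langle U,\xi\rangle dt+\Psi(U)$.

In (a) this functional is $\iint(\xi g+g^2/2)\,d\lambda\,dt$, and pointwise minimisation gives \eqref{proj}.

In (b) its minimum is $-\frac1{p_0'}\int_0^T\|\xi\|_\infty^{p_0'}dt$, by duality. For almost every $t$ we have
\[
\langle\bar U,\xi\rangle+\tfrac1{p_0}\|\bar U\|_\M^{p_0}\ge-\|\bar U\|_\M\|\xi\|_\infty+\tfrac1{p_0}\|\bar U\|_\M^{p_0}\ge-\tfrac1{p_0'}\|\xi\|_\infty^{p_0'}.
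\]
Both inequalities must therefore be equalities almost everywhere, and this is \eqref{sparse}.
\end{proof}

A support condition of the form \eqref{sparse} was found for the heat equation in \cite{CCK}.

\section{Terminal Time Pointwise Tracking Optimal Control}

Our second problem is
\[
\min_{U\in\mathcal U}\ \mathcal J_2(U),\qquad\mathcal J_2(U)=\mathcal I_2(\mathcal S(U))+\Psi(U).\tag*{\textbf{[OCPII]}}
\]
Since $\X$ embeds in $C(\bar Q)$, it requires no additional smoothness of $m$, $F$ or $\varphi_0$. Recall that [A3] includes $\bu_0\in\mathbb D$ when $\alpha_2>0$.

\begin{theorem}\label{th:terminal}
Under \emph{[A1]--[A4]}, problem \emph{\textbf{[OCPII]}} has a solution. For each local minimiser $\bar U$ there is exactly one adjoint state $(\xi,\bv)$ in the sense of Definition \ref{de:adj} with $\mathcal I_2$ in place of $\mathcal I_1$. It has the regularity stated in Theorem \ref{th:adj}, and \eqref{vi} holds. In examples \emph{(a)} and \emph{(b)}, \eqref{proj} and \eqref{sparse} hold respectively.
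\end{theorem}

\begin{proof}
By \eqref{emb}, $\varphi\mapsto\varphi(x_i,T)$ is a bounded linear functional on $\X$. If $\alpha_2>0$, then $\sigma=p$ and $\bu\mapsto\bu(x_i,T)$ is bounded on $\Y$. Hence $\mathcal I_2$ is a weakly sequentially continuous quadratic functional on $\X\times\Y$, and $|\mathcal I_2'(\bar\varphi,\bar\bu)(z,\mathbf 0)|\le C\|z\|_{C(\bar Q)}$. These are the only properties of $\mathcal I_1$ used in Section 3.
\end{proof}

\subsection{Sharpness of the time exponent}

The next example shows that an $L^2$ bound in time is not enough.

\begin{prop}\label{pr:sharp}
Let $\Omega$ be the unit disc, $m=\nu=1$, $F(c)=c^2/2$, $\varphi_0=0$ and $\bu_0=\mathbf 0$. Consider the controls $U=g(t)\delta_0$ with $g\in\bigcup_{n>2}L^n(0,T)$.
\begin{enumerate}
\item[(i)] There are $g_n\in C_c^\infty(0,T)$ with $\|g_n\|_{L^2}\to0$ whose states satisfy $\varphi_n(0,T)=1$.
\item[(ii)] Take one sensor at the origin, $\Phi^1\equiv1$, zero velocity targets and the control cost $\frac12\int_0^Tg^2$. If $T$ is small, $\mathcal J_2$ has no minimiser among these controls.
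\end{enumerate}
\end{prop}

\begin{proof}
By Remark \ref{re:radial}, $\bu=\mathbf 0$, so $\varphi'+\Delta^2\varphi-\Delta\varphi=g\delta_0$. Let $(\lambda_j,e_j)$ be the normalised Neumann eigenpairs of $-\Delta$. The local Weyl law \cite{Hor} states that $\sum_{\lambda_j\le N}e_j(0)^2\sim N/(4\pi)$ as $N\to\infty$. It follows that
\[
K(t)=\sum_je_j(0)^2e^{-t(\lambda_j^2+\lambda_j)}
\]
lies between two positive multiples of $t^{-1/2}$ on $(0,T]$. For bounded $g$ the eigenfunction expansion of $\varphi(t)$ converges in $H^2$, and
\[
\varphi(0,t)=(\mathcal Kg)(t):=\int_0^tK(t-\tau)g(\tau)\,d\tau .
\]
By density, this formula holds for all the controls considered. Since $K\notin L^2(0,T)$, the functional $g\mapsto(\mathcal Kg)(T)$ is unbounded on $C_c^\infty(0,T)$ for the $L^2$ norm. This proves (i).

Since $K\in L^1(0,T)$, the functional $\mathcal J_1=\frac12\|\mathcal Kg-1\|_{L^2}^2+\frac12\|g\|_{L^2}^2$ is continuous on $L^2(0,T)$. Replacing $g$ by $g+(1-(\mathcal Kg)(T))g_n$ removes the terminal term, so $\inf\mathcal J_2=\inf\mathcal J_1$. A minimiser $g$ of $\mathcal J_2$ would therefore minimise $\mathcal J_1$ and satisfy $(\mathcal Kg)(T)=1$. The first property gives $(I+\mathcal K^*\mathcal K)g=\mathcal K^*1$. If $T$ is so small that $\|K\|_{L^1(0,T)}\le\frac12$, the Neumann series gives $\|g\|_{L^\infty}\le\frac23$. Then $|(\mathcal Kg)(T)|\le\frac13$, a contradiction.
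\end{proof}

\section{Local CHNS system with a singular potential}

In this section we assume:
\begin{enumerate}
\item[\textbf{[H1]}] $F=F_{\log}$ is given by \eqref{Flog}, the mobility $m>0$ is constant, and $\nu$ is as in [A1].
\item[\textbf{[H2]}] [A3] holds and $\|\varphi_0\|_\infty<1$.
\end{enumerate}
We write $F'(c)=\beta(c)-\theta_cc$, where $\beta(c)=\frac\theta2\log\frac{1+c}{1-c}$. Fix distinct points $y_1,\dots,y_J\in\Omega$, numbers $R,\gamma>0$, and $0<\kappa_0\le1-|(\varphi_0)_\Omega|$. Let $\mathcal U_{ad}$ be the set of controls $U=f+\sum_jg_j\delta_{y_j}$ such that, for all $j$ and $t$,
\begin{equation}\label{Uad}
\|f\|_{H^1(0,T;H)}+\sum_j\|g_j\|_{H^1(0,T)}\le R,\qquad|g_j(t)|\le\gamma,\qquad\Big|(\varphi_0)_\Omega+\int_0^tU_\Omega\Big|\le1-\kappa_0 .
\end{equation}
The last expression is $|\varphi_\Omega(t)|$, so some constraint of this kind is necessary.

A \emph{separated solution} on $[0,T']$ is a solution in $\X\times\Y$ on that interval with $\max|\varphi|<1$. For $0<\delta<1$, let $F_\delta\ge0$ be a smooth function that equals $F$ on $[-1+\delta,1-\delta]$ and equals $c^2$ for $|c|\ge1$. It satisfies [A2]. Two separated solutions solve the same $F_\delta$-system for small $\delta$, so they coincide.

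\begin{theorem}[The critical rate]\label{th:sep}
Assume \emph{[H1]} and \emph{[H2]}.
\begin{enumerate}
\item[(i)] If $\gamma<2\pi m\theta$, there is $\delta>0$ such that every $U\in\mathcal U_{ad}$ has a unique separated solution on $[0,T]$, and $|\varphi|\le1-\delta$ in $\bar Q$.
\item[(ii)] Let $\gamma\ge2\pi m\theta$. Let $\Omega$ be the unit disc, $U=\gamma(\delta_0-1/\pi)$, $\bu_0=\mathbf 0$ and $\varphi_0\equiv M$. If $M<1$ is close enough to $1$, there is $T_*\in(0,\infty)$ such that a separated solution exists on $[0,T']$ for all $T'<T_*$ and $\sup_{t<T_*}\|\varphi(t)\|_\infty=1$.
\end{enumerate}
\end{theorem}

The control in (ii) injects at the centre and withdraws uniformly. It conserves mass, so it satisfies \eqref{Uad} on any bounded time interval for suitable $R$ and $\kappa_0$.

The proof uses the estimate of the mean of $\mu$ from \cite{MZ}, the Trudinger--Moser approach to separation from \cite{MZ,GGM}, and the treatment of the convective term from \cite{AGG}. Critical sizes of Dirac masses in exponential integrability are familiar from \cite{BM}. We begin with estimates that hold for every $\gamma$.

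Let $\N f$ be the zero-mean solution of the Neumann problem $-\Delta\N f=f-f_\Omega$, and put $h=m^{-1}\N U$. The function $\N\delta_{y_j}+\frac1{2\pi}\log|x-y_j|$ is smooth on $\bar\Omega$. So $h$ is bounded in $H^1(0,T;W^{1,q}\cap L^n)$ for every $n<\infty$, uniformly on $\mathcal U_{ad}$, and
\begin{equation}\label{hlog}
|h(x,t)|\le\frac\gamma{2\pi m}\log\frac1{d(x)}+C,\qquad d(x)=\min\{1,|x-y_1|,\dots,|x-y_J|\}.
\end{equation}
In terms of $\zeta=\mu-h$, equation \eqref{s1} reads
\begin{equation}\label{zeq}
\varphi'+\bu\cdot\nabla\varphi=m\Delta\zeta+U_\Omega,\qquad-\Delta\varphi+\beta(\varphi)=\Gamma:=\zeta+h+\theta_c\varphi,
\end{equation}
with homogeneous Neumann conditions.

\begin{lemma}\label{le:zeta}
Let $U\in\mathcal U_{ad}$ and let $(\varphi,\bu)$ be a separated solution on $[0,T']$, $T'\le T$. For $2\le n<\infty$ and almost every $t$,
\[
\|\zeta(t)\|_V+\|\varphi(t)\|_{W^{2,n}}\le C_nt^{-1/2}.
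\]
The constant does not depend on $U$, $T'$ or $\max|\varphi|$.
\end{lemma}

\begin{proof}
\emph{Step 1: elliptic estimates.} The function $v=\varphi-\N h\in\X_{2,q}$ satisfies $v(0)\in V$ and
\[
v'+B_mv=\dv\big(m\nabla F'(\varphi)-\varphi\bu\big)+U_\Omega-\N h'\in L^2(0,T';V').
\]
As in Proposition \ref{pr:apriori}, $v\in\X_{2,2}$. Hence $\zeta=-\Delta v+F'(\varphi)\in L^2(0,T';V)$ and $\varphi'\in L^2(0,T';V')$.

Let $\Theta\ge0$ be convex with a locally Lipschitz derivative. Testing the second equation of \eqref{zeq} with $\Theta'(\beta(\varphi))$ gives $\int_\Omega\Theta'(\beta(\varphi))(\Gamma-\beta(\varphi))\ge0$. By convexity,
\begin{equation}\label{conv}
\int_\Omega\Theta(\beta(\varphi))\le\int_\Omega\Theta(\Gamma).
\end{equation}
Since $|\varphi_\Omega|\le1-\kappa_0$, we have $\frac{\kappa_0}2|\beta(\varphi)|\le\beta(\varphi)(\varphi-\varphi_\Omega)+C$ pointwise. Testing the same equation with $\varphi-\varphi_\Omega$ and using $|\varphi|\le1$, we obtain $\|\beta(\varphi)\|_1\le C(1+\|\nabla\zeta\|)$. This bounds $\zeta_\Omega$, because $\Gamma_\Omega=\beta(\varphi)_\Omega$. Now \eqref{conv} with $\Theta=|\cdot|^n$ and elliptic regularity give
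\begin{equation}\label{ell}
\|\zeta\|_V+\|\beta(\varphi)\|_n+\|\varphi\|_{W^{2,n}}\le C_n(1+\|\nabla\zeta\|).
\end{equation}

\emph{Step 2: first energy estimate.} Put $\E=1+\frac12\|\nabla v\|^2+\int_\Omega F(\varphi)+\frac12\|\bu\|^2$. Testing the first equation of \eqref{zeq} with $\zeta$ and \eqref{s2} with $\bu$ gives
\begin{equation}\label{e1}
\E'+m\|\nabla\zeta\|^2+\nu_0\|\nabla\bu\|^2\le U_\Omega\int_\Omega\zeta-(h',v)+(h,\bu\cdot\nabla\varphi).
\end{equation}
By \eqref{ell} and $\|v\|+\|h\|_4\le C$, the right-hand side is at most $C(1+\|\nabla\zeta\|+\|h'\|+\|\nabla\bu\|\E^{1/2})$. Young's inequality and Gronwall's lemma yield
\begin{equation}\label{e1b}
\sup_t\E+\int_0^{T'}\big(\|\nabla\zeta\|^2+\|\nabla\bu\|^2\big)\le C.
\end{equation}

\emph{Step 3: time regularity.} In this step only, the constant $C'$ may depend on the solution. A superscript $\tau$ denotes the forward difference quotient in time. Put $\phi=\varphi^\tau$; its mean is bounded. Taking the difference quotient of the first equation of \eqref{zeq} and testing with $\N\phi$ gives
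\[
\frac12\frac d{dt}\|\nabla\N\phi\|^2+m\|\nabla\phi\|^2=m\big(h^\tau-F'(\varphi)^\tau,\phi-\phi_\Omega\big)+\big((\varphi\bu)^\tau,\nabla\N\phi\big).
\]
We have $|F'(\varphi)^\tau|\le C'|\phi|$, $\|(\varphi\bu)^\tau\|\le\|\bu^\tau\|+C'\|\phi\|_V$ and $\|\phi-\phi_\Omega\|^2\le\|\nabla\phi\|\|\nabla\N\phi\|$. Therefore
\[
\frac d{dt}\|\nabla\N\phi\|^2+m\|\nabla\phi\|^2\le C'\big(1+\|\nabla\N\phi\|^2+\|\bu^\tau\|^2+\|h^\tau\|^2\big).
\]
The right-hand side is bounded in $L^1(0,T'-\tau)$ uniformly in $\tau$. Multiplying by $t$, integrating and letting $\tau\to0$, we get $\sqrt t\,\varphi'\in L^2(0,T';V)$.

It follows that, away from $t=0$, $\zeta'=-\Delta\varphi'+F''(\varphi)\varphi'-h'$ is in $L^2(V')$. Also $\bu\cdot\nabla\varphi\in L^2(V)$, because $\bu\in L^\infty(\Vd)$ and $W^{3,q}\hookrightarrow W^{2,4}$. So $\Delta\zeta\in L^2(V)$ away from $t=0$, and $\frac12\frac d{dt}\|\nabla\zeta\|^2=-\langle\zeta',\Delta\zeta\rangle$ there.

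\emph{Step 4: second energy estimate.} Put $\Lambda=\frac m2\|\nabla\zeta\|^2-U_\Omega\int_\Omega\zeta+C_0$. By \eqref{ell} we can choose $C_0$ so that $\Lambda$ is comparable to $1+\|\nabla\zeta\|^2$. We pair the first equation of \eqref{zeq} with $\zeta'$. Using $F''\ge-\theta_c$ and $(F''(\varphi)\varphi',\bu\cdot\nabla\varphi)=-(F'(\varphi)\bu,\nabla\varphi')$, we obtain
\begin{equation}\label{e2}
\Lambda'+\|\nabla\varphi'\|^2\le\theta_c\|\varphi'\|^2+(h',\varphi'+\bu\cdot\nabla\varphi)-U_\Omega'\int_\Omega\zeta+\big(F'(\varphi)\bu-\nabla(\bu\cdot\nabla\varphi),\nabla\varphi'\big).
\end{equation}
By \eqref{ell} with $n=4$,
\[
\|\bu\cdot\nabla\varphi\|_V+\|F'(\varphi)\bu\|\le C\|\nabla\bu\|\Lambda^{1/2}.
\]
By \eqref{zeq} and \eqref{e1b}, $\|\varphi'\|_{V'}^2\le C\Lambda$. Hence $\|\varphi'\|^2\le\epsilon\|\nabla\varphi'\|^2+C_\epsilon\Lambda$ for every $\epsilon>0$. We conclude that
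\[
\Lambda'\le C\big(1+\|h'\|^2+|U_\Omega'|^2+\|\nabla\bu\|^2\big)\Lambda .
\]
The bracket is bounded in $L^1(0,T')$, so $\Lambda(t)\le C\Lambda(t_1)$ for $0<t_1<t$. Integrating in $t_1$ and using \eqref{e1b} gives $t\Lambda(t)\le C$. The claim now follows from \eqref{ell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sep}(i)]
Write $\|\varphi_0\|_\infty=1-2\delta_1$. By Proposition \ref{pr:apriori} and \eqref{emb}, the phase variables of the $F_{\delta_1}$-system with $U\in\mathcal U_{ad}$ are equicontinuous on $\bar Q$. So there is $t_0>0$ such that they all satisfy $|\varphi|\le1-\delta_1$ for $t\le t_0$. By uniqueness, every separated solution obeys this bound for $t\le t_0$.

Consider a separated solution at a time $t\ge t_0$ at which the bounds of Lemma \ref{le:zeta} hold. Choose $\eta>0$ with $(1+\eta)\gamma<2\pi m\theta$, and put $b=2(1+\eta)/\theta$. By \eqref{hlog},
\[
e^{b|h|}\le C\,d(x)^{-b\gamma/(2\pi m)},\qquad\frac{b\gamma}{2\pi m}<2 .
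\]
So $e^{b|h|}$ is bounded in $L^n$ for some $n>1$. By Lemma \ref{le:zeta} and the Trudinger--Moser inequality, $e^{b|\zeta|}$ is bounded in $L^n$ for every $n<\infty$. Hence \eqref{conv} with $\Theta(c)=\cosh(bc)$ gives
\begin{equation}\label{int}
\int_\Omega(1-|\varphi|)^{-1-\eta}\le\int_\Omega e^{b|\beta(\varphi)|}\le2\int_\Omega e^{b|\Gamma|}\le C .
\end{equation}

Choose $\varsigma\in(0,1)$ with $(1+\varsigma)(1+\eta)>2$. By Lemma \ref{le:zeta}, $\varphi(t)$ is bounded in $C^{1,\varsigma}(\bar\Omega)$. Let $|\varphi(t)|$ attain its maximum $1-\epsilon$ at $x_0\in\bar\Omega$. Then $\nabla\varphi(x_0,t)=0$; for a boundary point this uses the Neumann condition. So
\[
1-|\varphi(x,t)|\le\epsilon+C|x-x_0|^{1+\varsigma}.
\]
Restricting the integral in \eqref{int} to $|x-x_0|^{1+\varsigma}<\epsilon$, we get $\epsilon^{2/(1+\varsigma)-1-\eta}\le C$. The exponent is negative, so $\epsilon$ is bounded below.

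Since $\varphi$ is continuous, there is thus $\delta\in(0,\delta_1]$, independent of $U$ and $T'$, such that every separated solution satisfies $|\varphi|\le1-\delta$. Now solve the $F_{\delta/2}$-system on $[0,T]$ by Theorem \ref{th:state}. Its solution is a separated solution up to the first time at which $\|\varphi\|_\infty=1-\delta/2$. By the bound just proved, there is no such time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sep}(ii)]
For constant mobility the exponents in \eqref{expo} can be fixed independently of $T$; see the Appendix. Let $T_*>0$ be the supremum of the times $T'$ for which a separated solution exists on $[0,T']$. If $T_*<\infty$ and $\sup_{t<T_*}\|\varphi\|_\infty<1$, an $F_\delta$-solution would extend it beyond $T_*$. So it suffices to rule out $T_*=\infty$ for $M$ close to $1$.

Suppose $T_*=\infty$. By Remark \ref{re:radial}, $\bu=\mathbf 0$. Also $U_\Omega=0$, $\varphi_\Omega=M$, and
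\[
h=\frac\gamma{2\pi m}\Big(\log\frac1{|x|}+\frac{|x|^2}2-\frac34\Big)
\]
does not depend on time. Thus \eqref{e1} gives $\int_0^\infty\|\nabla\zeta\|^2<\infty$. Since $\varphi'=m\Delta\zeta$, \eqref{e2} becomes
\[
\frac m2\frac d{dt}\|\nabla\zeta\|^2+\|\nabla\varphi'\|^2\le\theta_c\|\varphi'\|^2\le\theta_cm\|\nabla\zeta\|\|\nabla\varphi'\|.
\]
Hence $\int_1^\infty\|\nabla\varphi'\|^2<\infty$, and Poincar\'e's inequality gives $\int_1^\infty\|\Delta\zeta\|^2<\infty$. We can therefore fix a time at which \eqref{zeq} holds and $\|\zeta-\zeta_\Omega\|_\infty\le1$. At that time
\begin{equation}\label{Gam}
|\Gamma-\zeta_\Omega-h|\le1+\theta_c .
\end{equation}

From here on, constants do not depend on $M\in(0,1)$. The positive part $\beta_+$ is convex on $(-1,1)$. Jensen's inequality, \eqref{conv} with $\Theta(c)=c_+^2$, and \eqref{Gam} give
\[
\beta(M)\le\frac1\pi\int_\Omega\beta(\varphi)_+\le\pi^{-1/2}\|\Gamma_+\|\le(\zeta_\Omega)_++C .
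\]
As $M\to1$ we have $\beta(M)\to\infty$, so $\zeta_\Omega$ is as large as we wish. Since $\gamma/(2\pi m)\ge\theta$, it follows from \eqref{Gam} that, for $M$ close to $1$,
\[
\Gamma\ge8+\theta\log\frac1{|x|}\quad\text{in }\Omega.
\]
The function $\underline\varphi=1-2|x|^2$ satisfies, almost everywhere,
\[
-\Delta\underline\varphi+\beta(\underline\varphi)=8+\frac\theta2\log\frac{1-|x|^2}{|x|^2}\le\Gamma=-\Delta\varphi+\beta(\varphi).
\]
On $\partial\Omega$ we have $\underline\varphi=-1<\varphi$. Testing with $(\underline\varphi-\varphi)_+\in H^1_0(\Omega)$ and using the monotonicity of $\beta$, we get $\varphi\ge\underline\varphi$. At the origin this says $\varphi\ge1$, which contradicts separation.
\end{proof}

\begin{theorem}\label{th:log}
Assume \emph{[H1]}, \emph{[H2]} and $\gamma<2\pi m\theta$. Let $\Psi(U)=\frac12\int_Qf^2+\frac12\sum_j\int_0^Tg_j^2$ on $\mathcal U_{ad}$. Then $\mathcal J_1$ and $\mathcal J_2$, defined through separated solutions, attain their minima on $\mathcal U_{ad}$. Each local minimiser $\bar U=\bar f+\sum_j\bar g_j\delta_{y_j}$ has a unique adjoint state, and for all $U\in\mathcal U_{ad}$,
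\[
\int_Q(\xi+\bar f)(f-\bar f)+\sum_{j=1}^J\int_0^T\big(\xi(y_j,t)+\bar g_j(t)\big)\big(g_j(t)-\bar g_j(t)\big)\,dt\ge0 .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:sep}(i), replacing $F$ by $F_{\delta/2}$ changes neither the admissible states nor the linearisations at them. The conditions \eqref{Uad} define a non-empty, bounded, closed and convex subset of $H^1(0,T;H\times\mathbb R^J)$. So $\Psi$, extended by $\infty$, satisfies [A4], and Theorems \ref{th:exist}, \ref{th:adj}, \ref{th:char} and \ref{th:terminal} apply. The stated inequality follows from \eqref{vi} at $\bar U+\tau(U-\bar U)$, after dividing by $\tau$ and letting $\tau\to0$.
\end{proof}

\subsubsection*{Concluding Remarks}

For regular potentials, pointwise tracking in the planar CHNS system is compatible with measure-valued controls of any size, provided that they are better than square integrable in time. For the logarithmic potential the rate of each point source matters as well, and $2\pi m\theta$ is the exact threshold for guaranteed separation in the class \eqref{Uad}.

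Section 5 uses a constant mobility and one time derivative of the control. It does not cover the distributed controls without time regularity for which the singular case is sketched in \cite[Section 5]{DG}. We leave open whether these two restrictions can be removed, and what the optimality conditions are above the critical rate. Second order conditions are not treated here.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{le:meyers}]
First let $a\equiv m_1$ and $1<p,q<\infty$. The operator $\Delta^2$ with $\partial_{\mathbf n}z=\partial_{\mathbf n}\Delta z=0$ has maximal $L^p$ regularity in $L^q(\Omega)$ on bounded time intervals \cite{DHP}. Let $A=1-\Delta$ with the Neumann condition. In $L^q$ one has $D(A^{1/2})=W^{1,q}$ and $D(A^{3/2})=W^{3,q}_N$ \cite{See,Tri}. So $A^{1/2}$ is an isomorphism from $D(A^2)$ onto $W^{3,q}_N$ and, by duality, from $L^q$ onto $(W^{1,q'})'$. It commutes with $\Delta^2$. This proves the lemma for a constant coefficient and all $p,q$.

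For a vector field $\mathbf g$, let $z$ solve $z'+B_{m_1}z=m_1\dv\mathbf g$ with $z(0)=0$, and put $\mathcal T\mathbf g=\nabla\Delta z$. By the first paragraph, $\mathcal T$ has a finite norm $N(p,q)$ on the complexified space $L^p(0,T;\mathbf L^q)$. For $p=q=2$, testing with $-\Delta z$ gives
\[
\frac12\frac d{dt}\|\nabla z\|^2+m_1\|\nabla\Delta z\|^2=m_1(\mathbf g,\nabla\Delta z),
\]
so $N(2,2)\le1$. By the Riesz--Thorin theorem for mixed norms \cite{BP}, $\log N$ is a convex function of $(1/p,1/q)\in(0,1)^2$, and hence it is continuous. We can thus choose $\epsilon_0$ so that $(1-m_0/m_1)N(p,q)<1$ whenever $|p-2|,|q-2|\le\epsilon_0$.

For general $a$, write the equation as
\[
z'+B_{m_1}z=f+m_1\dv\big((1-a/m_1)\nabla\Delta z\big).
\]
Let $\tilde z$ solve the constant coefficient problem with data $(f,z_0)$. Solutions $z\in\X_{p,q}$ correspond one to one, through $\mathbf g=\nabla\Delta z$, to solutions in $L^p(0,T;\mathbf L^q)$ of
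\[
\mathbf g=\nabla\Delta\tilde z+\mathcal T\big((1-a/m_1)\mathbf g\big).
\]
The right-hand side is a contraction in $\mathbf g$, with a constant independent of $a$. This gives existence, uniqueness and a uniform bound for $\mathbf g$. The constant coefficient estimate then bounds $z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:stokes}]
First let $b\in W$, $b\ge\nu_0$, be independent of time. The $H^2$ estimate for $S_b$ is known \cite{Abe}; we include a short proof. Let $\bw\in\mathbb D$ and $\mathbf f=S_b\bw$, and let $P$ be the associated pressure with zero mean. The energy estimate and the usual pressure estimate give $\|\nabla\bw\|+\|P\|\le C\|\mathbf f\|$. With $\tilde P=P/b$,
\[
-\Delta\bw+\nabla\tilde P=b^{-1}\big(\mathbf f+2D\bw\,\nabla b-\tilde P\,\nabla b\big).
\]
The regularity theorem for the Stokes system gives
\[
\|\bw\|_{H^2}+\|\tilde P\|_V\le C\|\mathbf f\|+C\|\nabla b\|_s\big(\|\nabla\bw\|_\ell+\|\tilde P\|_\ell\big).
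\]
Since $V\Subset L^\ell$, Ehrling's inequality absorbs the last term, and $\|\bw\|_{H^2}\le C\|\mathbf f\|$. This bound is uniform along the segment from the constant $\nu_0$ to $b$. By the method of continuity, $S_b:\mathbb D\to\Gd$ is an isomorphism. It is symmetric and positive, and hence self-adjoint. It therefore has maximal $L^\sigma$ regularity \cite{dS}.

For $b\in C([0,T];W)$, the map $t\mapsto S_{b(t)}\in\mathcal L(\mathbb D,\Gd)$ is continuous by \eqref{prod}. A continuous family of operators with a common domain has maximal $L^\sigma$ regularity if each member does \cite{PS}. This gives unique solvability. Operator inversion is continuous, so the bound is uniform on compact sets of coefficients.
\end{proof}

\end{document}
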